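\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\dd}{\,\mathrm d}

\title{Second order minimax risk for the estimation of the memory parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the second term of the minimax risk for the memory parameter of a Gaussian process whose spectral density is a power times a slowly varying function. The first term, due to Soulier, is so insensitive to the sample size that it can be attained after discarding most of the data. The second term detects any fixed proportion of lost observations. We obtain it for every $L^p$ loss, $p\ge1$, and every envelope in de Haan's class $\Pi$. Whatever its bandwidth, the log-periodogram (GPH) estimator needs at least $e\pi^2/12\approx2.24$ times the optimal sample size under quadratic loss. Under absolute loss, no constant factor suffices.
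\end{abstract}

\section{Introduction}

We observe $X_1,\dots,X_n$ from a centred stationary Gaussian sequence with
\[
\mathrm{cov}(X_s,X_t)=\int_{-\pi}^{\pi}f(x)e^{i(t-s)x}\dd x,\qquad f(x)=|x|^{-\alpha}L(x),
\]
where $L$ is even and slowly varying at zero. The quantity to be estimated is the memory parameter $\alpha\in(-1,1)$. When $L(x)=L(0)+O(x^\rho)$, the regression estimator of Geweke and Porter-Hudak \cite{GPH} was analysed by Robinson \cite{R95}. Giraitis, Robinson and Samarov showed that the optimal error is then of order $n^{-\rho/(2\rho+1)}$ \cite{GRS97}, and treated unknown $\rho$ in \cite{GRS00}.

Soulier \cite{S}, following work of Drees \cite{D98} on the tail index, assumed only that $|xL'(x)/L(x)|\le\eta^*(x)$ for a nondecreasing function $\eta^*$. Let $nt_n\eta^*(t_n)^2\to1$. His main theorem bounds the minimax mean absolute error from below by a multiple of $\eta^*(t_n)$ if $\eta^*$ is regularly varying, and by $(1+o(1))\eta^*(t_n)$ if $\eta^*$ is slowly varying. He also showed that the GPH estimator attains the latter bound, under a technical condition and for $\alpha$ in a compact subset of $(-1,1)$. We know of no later refinement in the slowly varying case.

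In that case $\eta^*(t_n)$ varies slowly with $n$, so an estimator which attains the bound still does so if it is given one percent of the sample. To compare estimators one needs the next term. We assume that $\eta^*(ux)-\eta^*(x)\sim a(x)\log u$, which holds for the usual slowly varying functions, and prove that the minimax $L^p$ risk satisfies
\begin{align*}
R_{n,1}&=\eta^*(t_n)+\{\log\kappa+o(1)\}\,a(t_n),\\
R_{n,p}&=\eta^*(s_n)+\{\log(2\pi(p-1))-2+o(1)\}\,a(s_n),\qquad p>1,
\end{align*}
where $ns_n\eta^*(s_n)a(s_n)\to1$. The absolute constant $\kappa$ is the value of a variational problem in Gaussian white noise. We show that $0.98<\kappa<3.94$, but we have no closed form for it. For $p>1$, a two-point bound and a linear combination of log-energies are optimal. For $p=1$, which is the loss in Soulier's theorem, the lower bound uses a whole limit experiment and the estimator is nonlinear.

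Several ideas come from earlier work. The pair of hypotheses and the weights used for $p>1$ are those suggested by the method of hardest one-dimensional subproblems \cite{Do}. Drees \cite{D01} used a white noise limit experiment to obtain first order risk bounds for the tail index. Differencing followed by tapering appears in \cite{HC}, and ratios of averaged periodograms in \cite{R94}.

Section~\ref{s:low} contains the lower bounds, and Section~\ref{s:up} the estimators which attain them. Section~\ref{s:gph} shows that no choice of bandwidth makes the GPH estimator optimal. The lemmas are proved in Section~\ref{s:tech}.

\section{Lower bound}\label{s:low}

For an even function $f$ which is positive and locally absolutely continuous on $(0,\pi]$, we call $b_f(x)=-xf'(x)/f(x)$ the \emph{slope} of $f$.

\begin{definition}
An \emph{envelope} is a nondecreasing function $\eta^*:(0,\pi]\to(0,\infty)$ which tends to $0$ at $0$. The class $\F$ consists of the $f$ such that $|b_f-\alpha|\le\eta^*$ a.e.\ for some $\alpha=\alpha(f)\in(-1,1)$. We set
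\[
R_{n,p}=\inf_{\hat\alpha}\sup_{f\in\F}\big(\E_f|\hat\alpha-\alpha(f)|^p\big)^{1/p}.
\]
The envelope belongs to the class $\Pi$, with measurable auxiliary function $a>0$, if $\{\eta^*(ux)-\eta^*(x)\}/a(x)\to\log u$ as $x\to0$, for every $u>0$.
\end{definition}

In the notation of \cite{S}, $\F$ is the set of $x^{-\alpha}L(x)$ with $L\in SV(\eta^*)$. Lower bounds for Gaussian processes hold a fortiori over all stationary processes with these spectral densities.

An envelope is in $\Pi$ as soon as it is absolutely continuous and $a(x)=x\,\mathrm d\eta^*/\mathrm dx$ is slowly varying. We use the following facts about $\Pi$ \cite[Chapter~3]{BGT}. The functions $\eta^*$ and $a$ are slowly varying, $a=o(\eta^*)$, and for each $\epsilon>0$ and all small $x$,
\begin{equation}\label{potter}
|\eta^*(ux)-\eta^*(x)|\le C_\epsilon\,a(x)\max(u,1/u)^\epsilon,\qquad 0<u\le\pi/x .
\end{equation}
(For $ux$ bounded away from $0$, this follows from $x^\epsilon/a(x)\to0$.) Let $t_n,s_n\to0$ satisfy
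\begin{equation}\label{ts}
nt_n\eta^*(t_n)^2\to1,\qquad ns_n\eta^*(s_n)a(s_n)\to1 .
\end{equation}
Once a scale $\tau=\tau_n\to0$ has been chosen, we write
\[
\eta=\eta^*(\tau),\quad a=a(\tau),\quad\lambda=a/\eta\to0,\quad \ell_n(u)=\{\eta^*(\tau u)-\eta\}/a\to\log u .
\]

We now define $\kappa$. For a function $b$ on $(0,\infty)$ with bounded support, put $g_b(u)=\int_u^\infty b(s)\dd s/s$. Let $\PP_b$ be the law of
\[
\mathrm dY(u)=g_b(u)\dd u+\mathrm dW(u),\qquad u>0,
\]
where $W$ is a Brownian motion, and write $Y(g)=\int g\dd Y$. Let $\mathcal D$ be the set of measurable rules $\delta(Y)\in[-1,1]$ such that
\begin{equation}\label{A}
\E_b|\delta-v|\le1\quad\text{for all $v\in[-1,1]$ and all such $b$ with $|b-v|\le1$.}
\end{equation}
There is $k\in L^2(0,\infty)$ with $\|k\|\le1$ and $\E_0[\delta Y(g)]=\int kg$ for all $g\in L^2$. Put $\mu_\delta(\mathrm ds)=(\int_0^sk)\dd s/s$, so that
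\[
\E_0[\delta\,Y(g_b)]=\int b\dd\mu_\delta .
\]
Since $|\int_0^sk|\le\sqrt s$, the logarithm is $\mu_\delta$-integrable near $0$. Taking $b=0$ and $v=\pm1$ in \eqref{A} gives $\E_0\delta=0$. Taking $v=\sup b-1$ gives $\E_b\delta\le\sup b$ when $|b|\le1$. Differentiating at $b=0$ we get $\int b\dd\mu_\delta\le\sup b$. Hence $\mu_\delta$ is a nonnegative measure of mass at most one. Define
\begin{equation}\label{K}
K=\inf\Big\{\int\log s\dd\mu_\delta(s):\ \delta\in\mathcal D,\ \mu_\delta\text{ has mass }1\Big\},\qquad\kappa=2\pi e^K .
\end{equation}

\begin{theorem}\label{t:low}
We have $2\pi^2e^{-3}\le\kappa\le8\pi^2e^{-3}$. For every envelope in $\Pi$,
\begin{align}
\liminf_{n\to\infty}\frac{R_{n,1}-\eta^*(t_n)}{a(t_n)}&\ge\log\kappa,\label{low1}\\
\liminf_{n\to\infty}\frac{R_{n,p}-\eta^*(s_n)}{a(s_n)}&\ge\log(2\pi(p-1))-2,\qquad1<p<\infty.\label{lowp}
\end{align}
\end{theorem}

Both bounds are attained (Theorem~\ref{t:up}), so we write the examples with equalities.

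\begin{example}
Let $\eta^*(x)=\rho/\log(1/x)$ near $0$, which allows $L(x)=\log^{\pm\rho}(1/x)$. Then $a(x)=\rho/\log^2(1/x)$, $t_n\sim\log^2n/(\rho^2n)$ and $s_n\sim\log^3n/(\rho^2n)$. The equivalent $\rho/\log n$ of \cite{S} becomes
\begin{align*}
\rho/R_{n,1}&=\log n-2\log\log n+\log(\rho^2/\kappa)+o(1),\\
\rho/R_{n,2}&=\log n-3\log\log n+\log(\rho^2e^2/(2\pi))+o(1).
\end{align*}
\end{example}

\begin{example}\label{ex2}
Let $\eta^*(x)=1/\log\log(1/x)$ near $0$. The number of informative Fourier frequencies for $p=1$ is of order $nt_n\sim(\log\log n)^2$, and $a(t_n)\sim1/\{\log n\,(\log\log n)^2\}$. Thus $R_{n,1}$ is determined with an error smaller than every negative power of that number.
\end{example}

\begin{proof}[Proof of Theorem~\ref{t:low}]
We shall use the function $w(u)=\frac12u\log^2u$ on $(0,1]$, extended by $0$. We have $w'=g_b$ for $b(u)=-(1+\log u)1_{u\le1}$, and
\begin{equation}\label{w}
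\int w(u)\frac{\mathrm du}u=1,\qquad\int w(u)\log u\frac{\mathrm du}u=-3,\qquad\int w'(u)^2\dd u=2 .
\end{equation}

\emph{A pair of hypotheses.} Given $\tau$, let $m=n\tau/(2\pi)$. Fix $\theta\in\mathbb R$ and $M>e^\theta$, and put
\begin{equation}\label{pair}
\alpha_n=\eta+a\theta,\quad b_n=(\theta-\ell_n)1_{(0,M]},\quad f_\pm(x)=\frac1{2\pi}\exp\{\pm a\,g_{b_n}(|x|/\tau)\}.
\end{equation}
The slope of $f_+$ is $\alpha_n-\eta^*(x)$ for $x\le M\tau$. It is $0$ for $x>M\tau$, where $\eta^*(x)\ge\alpha_n>0$ for large $n$. Thus $f_\pm\in\F$ and $\alpha(f_\pm)=\pm\alpha_n$. Let $L_\pm$ be the likelihood ratios with respect to the law $\PP^0$ of i.i.d.\ standard normal variables. If $z_n=a\sqrt m\to0$, then \eqref{potter} and Lemma~\ref{l:lik} give
\begin{equation}\label{Lpm}
L_\pm=1\pm z_nS_n(g)+o(z_n)\ \text{ in }L^2(\PP^0),\qquad g=g_{(\theta-\log)1_{(0,M]}} .
\end{equation}
Here $S_n(g)$ is centred, has variance tending to $\|g\|^2$, and has bounded fourth moment.

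\emph{Proof of \eqref{lowp}.} Take $\tau=2\pi(p-1)s_n$, $\theta=-1$ and $M=1$. Then $g=w'$ and $z_n^2\sim(p-1)\lambda$. With $r=1/(p-1)$,
\[
\min_y\frac{x_+|y-1|^p+x_-|y+1|^p}2=\Big(\frac{x_+^{-r}+x_-^{-r}}2\Big)^{-1/r}=:\frac{x_++x_-}2-\Delta(x_+,x_-).
\]
Let $d^2=(x_+-1)^2+(x_--1)^2$. Then $0\le\Delta\le Cd^2$ everywhere, and $\Delta=(1+r)(x_+-x_-)^2/8+o(d^2)$ as $d\to0$. By \eqref{Lpm}, the variables $(L_\pm-1)^2/z_n^2$ are uniformly integrable. Therefore
\[
R_{n,p}^p\ge\alpha_n^p\{1-\E^0\Delta(L_+,L_-)\}=\alpha_n^p\{1-p\lambda+o(\lambda)\}.
\]
So $R_{n,p}\ge\eta-2a+o(a)$, which is \eqref{lowp}.

\emph{Proof of \eqref{low1}.} Take $\tau=2\pi t_n$, so that $m\eta^2\to1$ and $z_n\sim\lambda$. Suppose that along a subsequence some estimators $\hat\alpha_n$ have maximal risk at most $\eta+aK'$. We must show that $K'\ge K$.

Let $\delta_n$ be the projection of $\hat\alpha_n/\eta$ on $[-1,1]$. Apply tightness to $\delta_n$ and to the values of $S_n$ on an orthonormal basis. By Lemma~\ref{l:lik}, along a further subsequence and under $\PP^0$, $(\delta_n,S_n(g))$ converges in law to $(\delta',Y(g))$ for every $g\in L^2$, where $Y$ has law $\PP_0$. Put $\delta=\E[\delta'\mid Y]$.

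Let $(v,b)$ be as in \eqref{A}, and let $b_n(u)$ be the projection of $b(u)$ on the interval with endpoints $v\pm\eta^*(\tau u)/\eta$. Then $b_n=b$ on $[1,\infty)$, $|b_n|\le2$ and $b_n\to b$. The density $(2\pi)^{-1}\exp\{\eta g_{b_n}(|x|/\tau)\}$ belongs to $\F$ and has memory parameter $\eta v$. Lemma~\ref{l:lik} and Fatou's lemma yield
\[
\E\big[|\delta'-v|\exp\{Y(g_b)-\|g_b\|^2/2\}\big]\le1 .
\]
By Jensen's inequality, $\delta\in\mathcal D$.

Now use the pair \eqref{pair}. The projection $\tilde\delta_n$ of $\hat\alpha_n/\eta$ on $[-\alpha_n/\eta,\alpha_n/\eta]$ differs from $\delta_n$ by at most $|\theta|\lambda$. Averaging the two risks and using \eqref{Lpm},
\[
1+\lambda K'\ge\frac{\alpha_n}\eta-\frac12\E^0[\tilde\delta_n(L_+-L_-)]=1+\lambda\theta-\lambda\E^0[\delta_nS_n(g)]+o(\lambda).
\]
Hence $K'\ge\theta-\int_0^M(\theta-\log s)\dd\mu_\delta$. Letting $M\to\infty$,
\[
K'\ge\theta\{1-\mu_\delta(0,\infty)\}+\int\log s\dd\mu_\delta .
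\]
As $\theta$ is arbitrary, $\mu_\delta$ has mass one and $K'\ge K$.

\emph{Bounds on $\kappa$.} Let $b(s)=(\log\pi-1-\log s)1_{s\le\pi}$, so that $\|g_b\|^2=2\pi$. For every $\delta$ allowed in \eqref{K},
\[
\log\pi-1-\int\log s\dd\mu_\delta\le\int b\dd\mu_\delta\le\E_0|Y(g_b)|=2 .
\]
Thus $K\ge\log\pi-3$.

Conversely, let $Z=(4\pi)^{-1}\int w'(u/4\pi)\dd Y(u)$ and $\delta=\frac12\mathrm{sign}\,Z$. The variable $Z$ has variance $1/(2\pi)$ and mean $y=\int b(s)w(s/4\pi)\dd s/s$. So $\E_b\delta=\int_0^ye^{-\pi t^2}\dd t$ and $\mu_\delta(\mathrm ds)=w(s/4\pi)\dd s/s$. By symmetry it suffices to check \eqref{A} for $v=-x\le0$, and then $\E_b\delta\le1-x$. If $x\ge1/2$, the risk is $x+\E_b\delta\le1$. If $x<1/2$, it is $\frac12+2x\E_b\delta\le\frac12+2x(1-x)\le1$. By \eqref{w}, $K\le\log(4\pi)-3$.
\end{proof}

At first order no regularity of the envelope is needed, and a bound holds for each $n$.

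\begin{proposition}\label{p:all}
For every envelope, every $n$ and every $T\in(0,\pi]$ with $v=\eta^*(T)<1$,
\[
R_{n,1}\ge v\Big\{1-\Big(\frac{nTv^2}{\pi(1-v^2)}\Big)^{1/2}\Big\}.
\]
\end{proposition}

\begin{proof}
As in \cite{S}, take $f_\pm=e^{\pm G}/(2\pi)$ with $G(x)=v\log_+(T/|x|)$. Prediction errors from a finite past are at least the innovation variance. By Kolmogorov's formula, the log-determinants of the two covariance matrices are therefore at least $\pm(n/\pi)\int_0^\pi G$. The Kullback divergences of the two laws from $\PP^0$ thus have sum at most
\[
D=\frac n\pi\int_0^\pi(\cosh G-1)=\frac{nTv^2}{\pi(1-v^2)} .
\]
By Pinsker's inequality the total variation distance between the two laws is at most $\sqrt D$, and the average risk is at least $v(1-\sqrt D)$.
\end{proof}

With $T=t_n$ we get $\liminf R_{n,1}/\eta^*(t_n)\ge1-\pi^{-1/2}$ whenever $t_n$ exists. If $\eta^*$ is slowly varying, $T=\epsilon t_n$ and $\epsilon\to0$ give the constant $1$. This contains both parts of \cite[Theorem~1]{S}.

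\section{Upper bound}\label{s:up}

Fix $\epsilon\in(0,1/4]$ and a smooth taper $\omega:\mathbb R\to[0,1]$ which is supported in $[0,1+\epsilon]$, equals $1$ on $[\epsilon,1]$, and satisfies $\sum_{l\in\mathbb Z}\omega^2(u+l)=1$. Let $N=\lfloor(n-1)/(1+\epsilon)\rfloor$, $x_k=2\pi k/N$, and
\[
\xi_t=X_{t+1}-X_t,\qquad d_k=(2\pi N)^{-1/2}\sum_t\omega(t/N)\xi_te^{-itx_k}.
\]
Given a scale $\tau$, let now $m=N\tau/(2\pi)$ and $u_k=\max(k,1)/m$. A \emph{window} is either the uniform density on a compact interval of $(0,\infty)$, or one of
\[
c_-(u)=5S^{-5}u^41_{u\le S},\qquad c_+(u)=5S^5u^{-6}1_{u>S},\qquad S=2000 .
\]
For a window $c$ and $|\beta|\le9/8$, define the energy
\[
Q_\beta(c)=\sum_{0\le k\le N/2}\varrho_k|d_k|^2,\qquad\varrho_k=\frac{c(u_k)u_k^\beta}{4m\sin^2(\tau u_k/2)} .
\]
Our estimators are functions of ratios of energies, so in the analysis we may assume $f(\tau)=1$. They involve only the increments, whose spectral density is $\tilde f(x)=4\sin^2(x/2)f(x)$. Their law is therefore defined for every $f$ in the larger class
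\[
\G=\{f:\ |b_f|\le5/4+\eta^*\},
\]
even when $f$ is not integrable.

\begin{theorem}\label{t:up}
For every envelope in $\Pi$,
\begin{align*}
\limsup_{n\to\infty}\frac{R_{n,1}-\eta^*(t_n)}{a(t_n)}&\le\log\kappa,\\
\limsup_{n\to\infty}\frac{R_{n,p}-\eta^*(s_n)}{a(s_n)}&\le\log(2\pi(p-1))-2,\qquad1<p<\infty .
\end{align*}
\end{theorem}

\begin{remark}
The estimators depend on $\eta^*$. The bounds are uniform over the whole range $|\alpha|<1$, and remain true if the mean of the process is unknown.
\end{remark}

Since $t_{\lfloor cn\rfloor}\sim t_n/c$ and $s_{\lfloor cn\rfloor}\sim s_n/c$, the two theorems give the following.

\begin{corollary}\label{cor}
For every envelope in $\Pi$, the limits in \eqref{low1} and \eqref{lowp} exist and equal the right-hand sides. For $c>0$,
\[
R_{\lfloor cn\rfloor,p}=R_{n,p}-\{\log c+o(1)\}\,a_{n,p},
\]
where $a_{n,1}=a(t_n)$ and $a_{n,p}=a(s_n)$ for $p>1$.
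\end{corollary}

\begin{remark}
By Example~\ref{ex2}, no expansion of the risk in powers of $m^{-1/2}$ is precise enough for $p=1$. We proceed differently. The estimator is calibrated exactly on pure power laws, and its expectation is shown to be monotone in the slope near the least favourable densities.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{t:up} for $p>1$]
For $q>1$, let $U_j$ be the uniform density on $B_j=[q^j,q^{j+1})$, and put
\[
\hat Z_j=\{\log Q_0(U_j)-\log Q_0(U_{j+1})\}/\log q .
\]
For $f\in\F$ and $u\in B_j$, the ratio $f(\tau u)/f(q\tau u)$ lies between the two numbers $q^{\alpha\pm\eta^*(q^{j+2}\tau)}$. So does the ratio of the averages of $f(\tau\,\cdot)$ over $B_j$ and $B_{j+1}$. By Lemma~\ref{l:Q}, uniformly on $\F$ and for every $r$,
\begin{equation}\label{Z}
|\E\hat Z_j-\alpha|\le\eta^*(q^{j+2}\tau)+O(1/m),\qquad\|\hat Z_j-\E\hat Z_j\|_r=O(m^{-1/2}).
\end{equation}

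Take $\tau=2\pi(1+\epsilon)(p-1)s_n$. Then $m\sim(p-1)/(\eta a)$ and $1/m=o(a)$. Let $\hat\alpha=\sum_jw_j\hat Z_j$, where the $w_j$ have sum one, are proportional to $w(q^j)$ for $-M\le j\le0$, and vanish otherwise. By \eqref{Z}, the bias is at most $\bar B=\eta+a(B+o(1))$ in absolute value, where $B=\sum_jw_j\log q^{j+2}$. On each $B_j$ the function $f(\tau\,\cdot)$ varies by a factor at most $q^2$. So Lemma~\ref{l:Q} gives $m\,\mathrm{var}\,\hat\alpha\le V+o(1)$, where
\[
V=q^2\sum_j\frac{(w_j-w_{j-1})^2}{|B_j|\log^2q}.
\]
By \eqref{w}, $B\to-3$ and $V\to2$ when $M\to\infty$ and then $q\to1$.

Let $x=(\hat\alpha-\E\hat\alpha)/\bar B$, which is $O(\lambda^{1/2})$ in every $L^r$. By convexity, $\E|\hat\alpha-\alpha|^p\le\bar B^p\max_\pm\E|1\pm x|^p$. Moreover
\[
|1+x|^p\le1+px+\tfrac12p(p-1)x^2+C(|x|^3+|x|^{p+3}).
\]
It follows that
\[
\|\hat\alpha-\alpha\|_p\le\bar B+\frac{(p-1)V}{2m\eta}+o(a)=\eta+a\{B+V/2+o(1)\}.
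\]
Let $M\to\infty$, $q\to1$ and $\epsilon\to0$.
\end{proof}

\begin{remark}
The bound \eqref{Z} holds for every envelope, and gives $R_{n,p}\le\eta^*(4\tau)+C(n\tau)^{-1/2}$ when $\tau\to0$ and $n\tau\to\infty$. With Proposition~\ref{p:all}, this shows that $R_{n,p}\sim\eta^*(t_n)$ for every slowly varying envelope. The technical condition in \cite[Corollary~1]{S} can thus be removed, and so can the restriction on $\alpha$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{t:up} for $p=1$]
Take $\tau=2\pi(1+\epsilon)t_n$, so that $m\eta^2\to1$. Fix $K'>K$. It suffices to find estimators with risk at most $\eta+a(K'+o(1))$. Let the windows $c_1=c_-$, $c_2=c_+$, $c_3,\dots,c_J$, the function $\psi$ and the coefficients $\gamma_j$ be given by Lemma~\ref{l:rule}. Put
\[
Y^\beta=\big(\eta^{-1}\log Q_\beta(c_j)\big)_{j\le J}.
\]

\emph{Step 1: weak convergence.} Let $|\beta_n|\le9/8$, and let $f_n\in\G$ have slope $\beta_n+\eta b_n(x/\tau)$, where $|b_n(u)|\le C\max(1,u)^{1/4}$. Suppose that $b_n$ converges weak-$*$ on compact sets to a bounded function $b$. Let $\varphi_n(u)=u^{\beta_n}f_n(\tau u)$. Then
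\[
\eta^{-1}\log\varphi_n(u)=\int_u^1b_n\frac{\mathrm ds}s\to\int_u^1b\frac{\mathrm ds}s,
\]
and $\varphi_n\to1$ locally uniformly. Also $|\varphi_n-1|/\eta\le C\max(u,1/u)^{1/4}(1+\varphi_n)$. By \eqref{cphi}, dominated convergence and Lemma~\ref{l:Q}, $Y^{\beta_n}$ converges in law to the Gaussian vector with
\begin{equation}\label{vec}
\text{means }\int c_j(u)\int_u^1b(s)\frac{\mathrm ds}s\dd u\quad\text{and covariances }\int c_jc_l .
\end{equation}
(The mass of $c_+$ beyond $\pi/\tau$ is $O(\tau^5)=o(\eta)$.) For functions invariant under adding a constant to all coordinates, we write $\E_b$ for the expectation under \eqref{vec}. When $b$ has bounded support, this agrees with Section~\ref{s:low} applied to $(Y(c_j))_j$.

\emph{Step 2: calibration.} Let $f(x)=(|x|/\tau)^{-\beta-\eta h}$, $|h|\le1$. By Step 1, the expectations of $\psi(Y^\beta)$ and $\cos(Y^\beta_1-Y^\beta_2)$ converge, uniformly in $\beta$, to $\Psi(h)=\E_{b\equiv h}\psi$ and to a positive multiple of $\cos(2h/5)$. By Lemma~\ref{l:diff}(b), the convergence holds in $C^3[-1,1]$. The function $\Psi$ is odd, with $\Psi'(0)=1$ and $\Psi'''(0)<0$. We can therefore choose
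\[
\psi_\beta(y)=\theta_0+\theta_1\psi(y)+\theta_2\cos(y_1-y_2)
\]
so that $\Psi_\beta(h)=\E\psi_\beta(Y^\beta)$ satisfies exactly
\[
\Psi_\beta(0)=0,\qquad\Psi_\beta'(0)=1,\qquad\Psi_\beta''(0)=0 .
\]
Indeed, the matrix of this linear system has an invertible limit. The coefficients depend on $n$, are continuous in $\beta$, and tend to $(0,1,0)$ uniformly. For large $n$ we have $\sup|\psi_\beta|\le1-c$, and $-C\le\Psi_\beta'''\le0$ on a fixed neighbourhood of $0$. On that neighbourhood,
\begin{equation}\label{cal}
\max\{\Psi_\beta(h),-\Psi_\beta(-h)\}\le h+C\max(-h,0)^3 .
\end{equation}
Put $\hat\alpha_\beta=\beta+\eta\psi_\beta(Y^\beta)$ if $|\beta|\le9/8$, and $\hat\alpha_\beta=\beta$ otherwise.

\emph{Step 3: risk for a deterministic centre.} We claim that
\begin{equation}\label{loc}
\E_f|\hat\alpha_\beta-\alpha|\le\eta+a(K'+o(1))
\end{equation}
uniformly over $f\in\F$ and $|\beta-\alpha|\le\eta(1+\lambda^{1/2})$. It suffices to show that every sequence of such pairs $(f,\beta)$ has a subsequence along which \eqref{loc} holds. Write $\alpha=\beta+\eta v_n$ and $b_f(\tau u)=\beta+\eta b_n(u)$, so that $|b_n-v_n|\le1+\lambda\ell_n$. Along a subsequence, $v_n\to v$ and $b_n\to b$ as in Step 1, with $|v|\le1$ and $|b-v|\le1$. The risk divided by $\eta$ tends to $\E_b|\psi-v|$. By Lemma~\ref{l:rule}(a), this is less than $1$, and \eqref{loc} holds, unless $b=0$ and $|v|=1$.

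Suppose that $b=0$ and $v=-1$; the case $v=1$ is the same with the signs reversed. Put $h_n=1+v_n$. Then $h_n\to0$, $h_n\ge-\lambda^{1/2}$, and
\[
b_n=h_n+\lambda\ell_n-D_n\quad\text{with }D_n\ge0 .
\]
Since $|\psi_\beta|\le1-c$, the error is positive for large $n$, and
\begin{equation}\label{sign}
\eta^{-1}\E_f|\hat\alpha_\beta-\alpha|=1-h_n+\E_f\psi_\beta(Y^\beta).
\end{equation}
We join the constant $h_n$ to $b_n$ by the two paths
\[
h_n+s\lambda\ell_n\quad\text{and}\quad h_n+\lambda\ell_n-sD_n,\qquad0\le s\le1 .
\]
The corresponding densities lie in $\G$, and Step 1 applies with limit $0$ for any sequence of values of $s$. Hence, uniformly in $s$, $\E\partial_j\psi_\beta(Y^\beta)\to\gamma_j$, and the measures $\nu_j=\nu_{c_j}$ of Lemma~\ref{l:nu} converge weakly to $c_j(u)\dd u$. Along each path the density is multiplied by $e^{sG(|x|/\tau)}$ for some $G$. By Lemma~\ref{l:diff}(a),
\begin{equation}\label{der}
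\eta\frac{\mathrm d}{\mathrm ds}\E\psi_\beta(Y^\beta)=\sum_j\gamma_j\nu_j(G)+o(1)\sum_j\nu_j(|G|).
\end{equation}

On the first path, $G(u)=a\int_u^1\ell_n(t)\dd t/t$. By \eqref{potter} and Lemmas~\ref{l:nu}(a) and~\ref{l:rule}(b), the right-hand side of \eqref{der} equals
\[
a\Big\{\int w_\psi(t)\log t\frac{\mathrm dt}t+o(1)\Big\}\le a(K'+o(1)).
\]

On the second path, $G(u)=\eta\int_1^uD_n(t)\dd t/t$ is nondecreasing and $G(1)=0$. For some $c>0$ and all large $n$,
\begin{align*}
\sum_j\gamma_j\nu_j(0,u]&\ge c\sum_j\nu_j(0,u]&&(u\le1),\\
\sum_j\gamma_j\nu_j(u,\infty)&\le-c\sum_j\nu_j(u,\infty)&&(u\ge1).
\end{align*}
For $u\le u_0$ and for $u\ge1/u_0$, this follows from Lemma~\ref{l:nu}(b) and $\gamma_1>0>\gamma_2$. In between, it holds because $\sum\gamma_j=0$ and $\sum\gamma_j\nu_j(0,u]$ converges uniformly to the positive continuous function $w_\psi$. Integrating the two inequalities with respect to $\mathrm dG(u)$ gives $\sum\gamma_j\nu_j(G)\le-c\sum\nu_j(|G|)$. So \eqref{der} is nonpositive on the second path for large $n$.

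Together with \eqref{cal}, the two paths give
\[
\E_f\psi_\beta(Y^\beta)\le\Psi_\beta(h_n)+\lambda(K'+o(1))\le h_n+\lambda(K'+o(1)).
\]
By \eqref{sign}, this proves \eqref{loc}.

\emph{Step 4: choice of the centre.} Let $\tilde\alpha$ be the statistic $\hat Z_0$ with $q=2$, computed at the scale $\tau\lambda^{-6}$. This scale tends to $0$ by slow variation. By \eqref{Z} and \eqref{potter},
\[
|\E\tilde\alpha-\alpha|\le\eta\{1+O(\lambda^{3/4})\},\qquad\E|\tilde\alpha-\E\tilde\alpha|=O(\eta\lambda^3).
\]
Let $U$ be uniform on $[0,1]$ and independent of the data. Let $\tilde\beta$ and $\beta_0$ be the points of the grid $a(\mathbb Z+U)$ nearest to $\tilde\alpha$ and to $\E\tilde\alpha$. Given $U$, the bound \eqref{loc} applies to $\beta_0$. Given the data, the event $\tilde\beta\ne\beta_0$ has probability at most $|\tilde\alpha-\E\tilde\alpha|/a$. On this event, $|\hat\alpha_{\tilde\beta}-\hat\alpha_{\beta_0}|\le|\tilde\alpha-\E\tilde\alpha|+a+2\eta$. Therefore
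\[
\E|\hat\alpha_{\tilde\beta}-\hat\alpha_{\beta_0}|=O(\eta\lambda^2)=o(a).
\]
The average of $\hat\alpha_{\tilde\beta}$ over $U$ is a nonrandomised estimator with the required risk.
\end{proof}

\section{Bandwidth selection for the GPH estimator}\label{s:gph}

Let $I_k$ be the ordinary periodogram of $X_1,\dots,X_n$ at frequency $2\pi k/n$. For a bandwidth $2\le m'<n/2$, the GPH estimator is
\[
\check\alpha=-\frac{\sum_{k\le m'}l_k\log I_k}{\sum_{k\le m'}l_k^2},\qquad l_k=\log k-\frac1{m'}\sum_{j\le m'}\log j .
\]
Many bandwidths make it optimal at first order \cite[Theorem~2]{S}. None does so at second order.

\begin{proposition}
For every envelope in $\Pi$ and every deterministic sequence of bandwidths,
\begin{align*}
\lim_{n\to\infty}\frac{\sup_\F\E_f|\check\alpha-\alpha|-\eta^*(t_n)}{a(t_n)}&=\infty,\\
\liminf_{n\to\infty}\frac{\sup_\F\|\check\alpha-\alpha\|_2-\eta^*(s_n)}{a(s_n)}&\ge\log\frac{\pi^3}{6e}.
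\end{align*}
\end{proposition}

By Corollary~\ref{cor}, the GPH estimator based on $cn$ observations can match $R_{n,2}$ only if $c\ge e\pi^2/12$. It cannot match $R_{n,1}$ for any fixed $c$.

\begin{proof}
Under $\PP^0$ the $I_k$ are i.i.d.\ exponential. So $\check\alpha$ is centred, with variance $\sigma^2=\pi^2/(6\sum l_k^2)$ and fourth moment $O(\sigma^4)$. Also $\sum l_k^2\sim m'$ as $m'\to\infty$. We use the pair \eqref{pair}, with $m=n\tau/(2\pi)$, and argue along subsequences. By \eqref{Lpm},
\begin{equation}\label{diff}
\tfrac12(\E_+\check\alpha-\E_-\check\alpha)=z_n\E^0[\check\alpha S_n(g)]+o(z_n\sigma)=O(z_n\sigma).
\end{equation}

For the absolute loss take $\tau=2\pi t_n$. If $\sigma=o(\eta)$, the average of the two risks is at least $\alpha_n-O(\lambda\sigma)=\eta+a(\theta+o(1))$, and $\theta$ is arbitrary. If $\sigma\ge c\eta$, then $\PP^0(|\check\alpha|>2\eta)$ is bounded away from $0$. This follows from the central limit theorem if $m'\to\infty$, and is clear if $m'$ is constant. As $L_\pm\to1$, the average risk is at least
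\[
\E^0[\min(L_+,L_-)\max(|\check\alpha|,\alpha_n)]\ge(1+c')\eta .
\]

For the quadratic loss take $\tau=2\pi s_n$, so that $m\eta a\to1$. By \eqref{diff}, the average mean square error is
\[
\eta^2+2\eta a\big\{\theta-\sqrt m\,\E^0[\check\alpha S_n(g)]+\tfrac12m\sigma^2+o(1+m\sigma^2)\big\}.
\]
Let $m'/m\to y\in[0,\infty]$. If $y=0$, the term in braces tends to $\infty$. If $y=\infty$, it tends to the arbitrary number $\theta$.

Let $0<y<\infty$. A standard exponential variable $\mathcal E$ satisfies $\mathrm{cov}(\log\mathcal E,\mathcal E)=1$. Writing $S_n(g)$ in the Fourier basis, we see that $\sqrt m\,\E^0[S_n(g)\log I_k]$ is the Fej\'er mean of $g(|\cdot|/\tau)$ at $2\pi k/n$. Hence
\[
\sqrt m\,\E^0[\check\alpha S_n(g)]\to\frac1y\int_0^y\{\log(y/u)-1\}g(u)\dd u .
\]
This is immediate for Lipschitz $g$ with bounded support, and extends to $L^2$ because both sides are $O(\|g\|)$. For $\theta=0$ and $M>\max(1,y)$, the limit equals $2-\log y$. The term in braces then tends to
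\[
\log y-2+\frac{\pi^2}{12y}\ge\log\frac{\pi^2}{12e}.
\]
Finally, $\eta=\eta^*(s_n)+a(\log2\pi+o(1))$.
\end{proof}

\section{Technical results}\label{s:tech}

In the first lemma, $\tau\to0$ and $m=n\tau/(2\pi)\to\infty$. For $g\in L^2(0,\infty)$, let $E_n(g)$ be the $n\times n$ matrix with entries $(2\pi\sqrt m)^{-1}\int_{-\pi}^\pi g(|x|/\tau)e^{i(s-t)x}\dd x$, and put
\[
S_n(g)=\tfrac12\{X^\top E_n(g)X-\mathrm{tr}\,E_n(g)\}.
\]

\begin{lemma}\label{l:lik}
Under $\PP^0$, the variance of $S_n(g)$ is at most $\|g\|^2$ and tends to $\|g\|^2$. Its fourth moment is bounded, and the finite-dimensional laws of $S_n$ converge to those of $g\mapsto\int g\dd W$.

Let $b_n$ vanish outside $(0,M]$, with $b_n\to b$ a.e.\ and $|b_n(u)|\le Cu^{-1/4}$. Let $\epsilon_n>0$ satisfy $\epsilon_n\sup|b_n|\to0$, and put $z_n=\epsilon_n\sqrt m$. Let $L_n$ be the likelihood ratio with respect to $\PP^0$ for the density $(2\pi)^{-1}\exp\{\epsilon_ng_{b_n}(|x|/\tau)\}$. If $z_n\to0$, then $\|L_n-1-z_nS_n(g_b)\|_2=o(z_n)$. If $z_n\to1$, then $\log L_n=S_n(g_b)-\|g_b\|^2/2+o_P(1)$.
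\end{lemma}

\begin{proof}
By Parseval's identity, $\mathrm{var}\,S_n(g)=\|E_n(g)\|_{HS}^2/2\le\|g\|^2$. Let $g$ be Lipschitz with bounded support, and let $e_k$ be the Fourier coefficients of $m^{-1/2}g(|\cdot|/\tau)$. For large $n$ the defect in this inequality is at most $\sum|k|e_k^2=O(1/m)$, and $\|E_n(g)\|_{op}=O(m^{-1/2})$. By density, $\mathrm{var}\,S_n(g)\to\|g\|^2$ and $\|E_n(g)\|_{op}\to0$ for all $g\in L^2$. Diagonalisation, Lyapunov's theorem and linearity in $g$ give the first part.

The functions $(e^{\epsilon_ng_{b_n}}-1)/\epsilon_n$ converge to $g_b$ and are dominated by $Cu^{-3/8}1_{u\le M}$. So the covariance matrix is $I+E$, with $\|E-z_nE_n(g_b)\|_{HS}=o(z_n)$. Let $S_E=(X^\top EX-\mathrm{tr}\,E)/2$. We have $\E^0L_n^2=\det(I-E^2)^{-1/2}$ and $\E^0[L_nS_E]=\E^0S_E^2=\|E\|_{HS}^2/2$. If $z_n\to0$, it follows that
\[
\|L_n-1-S_E\|_2^2=\det(I-E^2)^{-1/2}-1-\|E\|_{HS}^2/2=O(z_n^4).
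\]
If $z_n\to1$, then $\|E\|_{HS}$ is bounded and $\|E\|_{op}\to0$. Expanding in the eigenvalues gives $\log L_n=S_E-\|E\|_{HS}^2/4+o_P(1)$.
\end{proof}

In the next three lemmas the envelope is arbitrary, a finite family of windows is fixed, $\tau\to0$ and $m=N\tau/(2\pi)\to\infty$. All bounds are uniform in $|\beta|\le9/8$ and in $f\in\G$ with $f(\tau)=1$. We put $\varphi(u)=u^\beta f(\tau u)$ for $u\le\pi/\tau$, and $\varphi=0$ beyond. On $(0,\pi/\tau]$, both $\varphi$ and $1/\varphi$ are at most $C\max(u,1/u)^3$, and $|u\varphi'|\le C\varphi$. Hence, for each window $c$, the total variation of $c\varphi$ is bounded and
\begin{equation}\label{cphi}
c(u)\varphi(u)\le C\min(u,u^{-3}).
\end{equation}
We write $Q=Q_\beta(c)=\xi^\top A\xi$, with $A$ real, symmetric and nonnegative, and $\Sigma$ for the covariance matrix of $\xi$.

\begin{lemma}\label{l:Q}
\emph{(a)} $\E Q=\int c\varphi+O(1/m)$, which is bounded away from $0$ and $\infty$.

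\emph{(b)} $\|\Sigma^{1/2}A\Sigma^{1/2}\|_{op}\le C/m$. For every $r$, $\|1/Q\|_r=O(1)$, $\|Q-\E Q\|_r=O(m^{-1/2})$ and
\[
\|\log Q-\log\E Q-(Q-\E Q)/\E Q\|_r=O(1/m).
\]

\emph{(c)} $m\,\mathrm{cov}(Q_\beta(c),Q_\beta(c'))=\int cc'\varphi^2+o(1)$. If these quantities converge, the variables $\sqrt m\,(Q-\E Q)$ are jointly asymptotically normal.
\end{lemma}

\begin{proof}
Let $H(x)=(2\pi N)^{-1/2}\sum_t\omega(t/N)e^{itx}$. Distances between frequencies are taken modulo $2\pi$, and distances between indices modulo $N$. Summation by parts and comparison with the Dirichlet kernel give, respectively,
\begin{equation}\label{H}
|H(x)|^2\le C_rN(1+N|x|)^{-r}\ \text{ for all }r,\qquad|H(x)|^2\ge cN\ \text{ if }|x|\le\pi/N .
\end{equation}
The condition on $\omega^2$ gives $\int_{-\pi}^\pi H(x-x_k)\overline{H(x-x_l)}\dd x=1_{k=l}$. The covariance $\Gamma_{kl}=\E d_k\bar d_l$ is the same integral with weight $\tilde f(x)$.

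The function $x\tilde f'(x)/\tilde f(x)=x\cot(x/2)-b_f(x)$ is bounded, and lies in $[0,4]$ near $0$. Thus $\tilde f(x)\le C\tilde f(y)\max(1,x/y)^4$ for $x,y\in(0,\pi]$, and
\[
|\tilde f(x)-\tilde f(y)|\le C\tilde f(y)(z+z^4),\qquad z=|x-y|/y .
\]
With $\tilde f_k=\tilde f(\tau u_{|k|})$ and $\tilde f(0)=0$, we get for $|k|\le N/2$
\begin{equation}\label{lip}
|\tilde f(x)-\tilde f(x_k)|\le C\tilde f_k(1+|k|)^{-1}(1+N|x-x_k|)^4 .
\end{equation}
Together with \eqref{H}, this yields
\begin{equation}\label{Gam}
|\Gamma_{kl}-\tilde f(x_k)1_{k=l}|\le C\tilde f_k(1+|k|)^{-1}(1+|k-l|)^{-2}.
\end{equation}
Now $\varrho_k\tilde f_k=(c\varphi)(u_k)/m$, and $\sum_k(c\varphi)(u_k)/(1+k)=O(1)$ by \eqref{cphi}. Comparing a Riemann sum with its integral proves (a).

The operator norm in (b) is at most the spectral radius of the matrix $(\varrho_k\Gamma_{kl})$, whose absolute row sums are at most $C/m$ by \eqref{Gam}. So $Q$ is a combination of independent $\chi_1^2$ variables, with weights in $[0,C/m]$ whose sum is $\E Q$. This gives the bound on $Q-\E Q$. By concavity of the logarithm,
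\[
\E e^{-sQ}\le(1+2Cs/m)^{-m\E Q/(2C)},
\]
and integration against $s^{r-1}\dd s$ bounds $\E Q^{-r}$ for large $m$. The last claim in (b) follows from $|\log x-x+1|\le(x-1)^2/x$.

For (c), use $\mathrm{cov}(|d_k|^2,|d_l|^2)=|\Gamma_{kl}|^2+|\Gamma_{k,-l}|^2$ and $|\Gamma_{kl}|^2=|\Gamma_{kl}||\Gamma_{lk}|$. By \eqref{Gam}, the covariance equals $m^{-2}\sum_k(cc'\varphi^2)(u_k)+O(m^{-2})$. Any linear combination of the variables $\sqrt m\,(Q-\E Q)$ is a centred Gaussian quadratic form with eigenvalues $O(m^{-1/2})$, so Lyapunov's theorem applies.
\end{proof}

Let $\mathcal K_c(x)=\sum_k\varrho_k\{|H(x-x_k)|^2+|H(x+x_k)|^2\}$, so that $\E Q=\int_0^\pi\mathcal K_c\tilde f$. Let $\nu_c$ be the probability measure on $(0,\pi/\tau]$ with density $\tau\mathcal K_c(\tau u)\tilde f(\tau u)/\E Q$.

\begin{lemma}\label{l:nu}
\emph{(a)} The density of $\nu_c$ is at most $C(1+u)^{-3}$. If $\varphi\to1$ locally uniformly, then $\nu_c$ converges weakly to $c(u)\dd u$.

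\emph{(b)} There is $u_0\in(0,1)$ such that $\nu_c\le o(1)\,\nu_{c_-}$ on $(0,u_0]$ if $c\ne c_-$, and $\nu_c\le o(1)\,\nu_{c_+}$ on $[1/u_0,\infty)$ if $c\ne c_+$.
\end{lemma}

\begin{proof}
By \eqref{H} and \eqref{lip}, the term of index $k$ in the density is at most
\[
C_r(c\varphi)(u_k)(1+|mu-k|)^{-r}.
\]
Its mass is $\varrho_k\Gamma_{kk}/\E Q$. With \eqref{cphi} and \eqref{Gam}, this gives (a).

Choose $u_0$ so that $S$ and the supports of the uniform windows lie in $(2u_0,1/(2u_0))$. We have $m\tau^2\varrho_k\asymp c(u_k)u_k^{\beta-2}\le C$. Let $\bar{\mathcal K}_c(u)=m\tau^2\mathcal K_c(\tau u)/N$. We apply \eqref{H}, keeping only the nearest frequency in the lower bounds. For $u\le u_0$,
\[
\bar{\mathcal K}_{c_-}(u)\ge C^{-1}m^{-4},\qquad\bar{\mathcal K}_c(u)\le C_rm^{1-r}\quad(c\ne c_-).
\]
For $1/u_0\le u\le\pi/\tau$,
\[
\bar{\mathcal K}_{c_+}(u)\ge C^{-1}u^{-10},\qquad\bar{\mathcal K}_c(u)\le C_rm(mu)^{-r}\quad(c\ne c_+).
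\]
Taking $r=10$ and using Lemma~\ref{l:Q}(a) proves (b).
\end{proof}

\begin{lemma}\label{l:diff}
Let $m\eta^2\to1$ and $Y^\beta=(\eta^{-1}\log Q_\beta(c_j))_j$. Let $F$ be bounded and smooth, with bounded derivatives of all orders.

\emph{(a)} Suppose that $G(1)=0$ and that $f_s(x)=f(x)e^{sG(|x|/\tau)}$ belongs to $\G$ for $0\le s\le1$. With expectations and $\nu_j=\nu_{c_j}$ computed under $f_s$,
\[
\frac{\mathrm d}{\mathrm ds}\E F(Y^\beta)=\eta^{-1}\sum_j\E[\partial_jF(Y^\beta)]\,\nu_j(G)+O\Big(\sum_j\nu_j(|G|)\Big).
\]

\emph{(b)} For $f(x)=(|x|/\tau)^{-\beta-\eta h}$, each derivative of $h\mapsto\E F(Y^\beta)$ is bounded on $[-1,1]$, uniformly for large $n$.

The constants depend on $F$ only through bounds on its derivatives.
\end{lemma}

\begin{proof}
Write $F(Y^\beta)=\Phi(Q_1,\dots,Q_J)$ with $Q_j=\xi^\top A_j\xi$. For a centred Gaussian vector with covariance $\Sigma(s)$, the heat equation gives $\frac{\mathrm d}{\mathrm ds}\E\Phi=\frac12\E\,\mathrm{tr}(\Sigma'\nabla_\xi^2\Phi)$. Here this reads
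\[
\frac{\mathrm d}{\mathrm ds}\E\Phi=\sum_j\E[\partial_j\Phi]\,\mathrm{tr}(A_j\Sigma')+2\sum_{j,l}\E[\partial_{jl}\Phi\;\xi^\top A_j\Sigma'A_l\xi].
\]
To justify it, add a positive constant to each $Q_j$ and let this constant tend to $0$, using the negative moments of Lemma~\ref{l:Q}(b). We have $\mathrm{tr}(A_j\Sigma')=\nu_j(G)\E Q_j$. The same lemma gives
\[
\E[\partial_j\Phi]\,\E Q_j=\eta^{-1}\E\partial_jF+O(1),\qquad\|\partial_{jl}\Phi\|_2=O(m).
\]
Let $\bar\Sigma$ be the covariance matrix for the spectral density $\tilde f_s(x)|G(|x|/\tau)|$. Then $-\bar\Sigma\le\Sigma'\le\bar\Sigma$, so that $2|\xi^\top A_j\Sigma'A_l\xi|\le V_j+V_l$ with $V_j=\xi^\top A_j\bar\Sigma A_j\xi$. Since $A_j\Sigma A_j\le(C/m)A_j$,
\[
\|V_j\|_2\le\sqrt3\,\mathrm{tr}(A_j\Sigma A_j\bar\Sigma)\le\frac Cm\mathrm{tr}(A_j\bar\Sigma)\le\frac Cm\nu_j(|G|).
\]
This proves (a).

For (b), represent $\xi$ for all $h$ as the integral of $e^{itx}\tilde f(x)^{1/2}$ against a single Gaussian spectral measure. The derivative $\xi^{(i)}=\partial_h^i\xi$ is Gaussian, with spectral density $\tilde f(x)\{\frac12\eta\log(|x|/\tau)\}^{2i}$. By Lemma~\ref{l:nu}(a), $\E[\xi^{(i)\top}A_j\xi^{(i)}]=O(\eta^{2i})$. Leibniz's rule, the Cauchy--Schwarz inequality and the equivalence of Gaussian moments give $\|\partial_h^iQ_j\|_r=O(\eta^i)$. Hence $\|\partial_h^iY_j^\beta\|_r=O(1)$ for all $i\ge1$ and all $r$. The chain rule concludes the proof.
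\end{proof}

The last lemma concerns only the limit experiment. It replaces a nearly optimal rule in \eqref{K} by a smooth finite-dimensional rule which satisfies the constraints strictly.

\begin{lemma}\label{l:rule}
Let $K'>K$. There exist windows $c_1=c_-$, $c_2=c_+$, uniform windows $c_3,\dots,c_J$, and a smooth odd function $\psi$ on $\mathbb R^J$ with the following properties. It has bounded derivatives of all orders, it is invariant under adding a constant to all coordinates, and $\sup|\psi|<1$. Moreover, under the laws \eqref{vec}:

\emph{(a)} if $|v|\le1$ and $|b-v|\le1$, then $\E_b|\psi-v|<1$, unless $|v|=1$ and $b=0$ a.e.;

\emph{(b)} with $\gamma_j=\E_0\partial_j\psi$ and $w_\psi(s)=\sum_j\gamma_j\int_0^sc_j$, we have $\sum\gamma_j=0$, $\gamma_1>0>\gamma_2$, $w_\psi>0$ on $(0,\infty)$, and
\[
\int w_\psi(s)\frac{\mathrm ds}s=1,\qquad\int w_\psi(s)\log s\frac{\mathrm ds}s<K';
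\]

\emph{(c)} $\Psi(h)=\E_{b\equiv h}\psi$ satisfies $\Psi'(0)=1$ and $\Psi'''(0)<0$.
\end{lemma}

\begin{proof}
Choose $\delta\in\mathcal D$ and $q>1$ such that $\mu=\mu_\delta$ has mass one and $\int\log s\dd\mu+3\log q<K'$. Replacing $\delta(Y)$ by $\{\delta(Y)-\delta(-Y)\}/2$, we may assume that $\delta$ is odd. Then $\delta$ is orthogonal to the even terms of the Hermite expansion of the likelihood ratio. Since $|\delta|\le1$, this gives
\begin{equation}\label{cub}
\Big|\E_b\delta-\int b\dd\mu\Big|\le C\|g_b\|^3 .
\end{equation}
Let $B_j$ and $U_j$ be as in Section~\ref{s:up}, and put $Y_j=Y(U_j)$ and $Z_j=(Y_j-Y_{j+1})/\log q$. The mean of $Z_j$ is
\[
\langle b\rangle_j=\frac1{\log q}\int U_j(u)\int_u^{qu}b(s)\frac{\mathrm ds}s\dd u .
\]
This is an average of $b$ over $[q^j,q^{j+2}]$, with density at most $1/\log q$ with respect to $\mathrm ds/s$. Below, $M$ is a large integer, and constants do not depend on $M$.

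\emph{Reduction to finite dimension.} Let $\chi_j=\min\{1,(2-|j|/M)_+\}$. For $y=(y_j)_{|j|\le2M}$, put
\[
z_j=\sum_{i\ge j}\chi_i(y_i-y_{i+1})=\chi_jy_j+\sum_{i>j}(\chi_i-\chi_{i-1})y_i,\qquad j\in\mathbb Z .
\]
Let $Ty$ be the function which equals $z_j$ at $q^{j-1}$ and is affine in $\log u$ between these points. Give $y$ the norm $\|y\|^2=\sum|B_j|y_j^2$, for which the noise in $(Y_j)$ is standard Gaussian. Convexity of the square gives $\|Ty\|^2\le\sum|B_{j-1}|z_j^2$. The second expression for $z_j$ then gives
\[
\|T\|\le q^{-1/2}\Big(1+\frac1M\sum_{r\ge1}q^{-r/2}\Big)<1
\]
for large $M$.

Let $W'$ be an independent Gaussian noise with covariance operator $I-TT^*$. Let $\delta_1(y)$ be the expectation of $\delta$ applied to the signal $Ty$ plus the noise $W'$. The function $\delta_1$ is odd and invariant under adding a constant to $y$. Since $\|T\|<1$, the noise $W'$ has an independent summand which is the image by $T$ of a nondegenerate Gaussian vector. So $\delta_1$ is a Gaussian convolution of a bounded function, and all its derivatives are bounded.

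For any bounded $b$, the signal $T(Y_j)_j$ plus the noise $W'$ has exactly the law $\PP_{\bar b}$, where
\[
\bar b=\sum_j\chi_j\langle b\rangle_j1_{B_{j-1}} .
\]
If $|v|\le1$ and $|b-v|\le1$, then $|\bar b-v|\le1$. Thus, by \eqref{A} and \eqref{cub},
\begin{equation}\label{d1}
\E_b|\delta_1-v|\le1,\qquad\Big|\E_b\delta_1-\sum_j\chi_j\mu(B_{j-1})\langle b\rangle_j\Big|\le Cq^{3M}\max_{|j|<2M}|\langle b\rangle_j|^3 .
\end{equation}
Let $P=\sum_j\chi_j\mu(B_{j-1})$. Since $\int|\log s|\dd\mu<\infty$, we have $0\le1-P=o(1/M)$.

\emph{Restoring the mass.} If $Z$ is $N(y,\sigma^2)$, the variable $\sigma\sqrt\pi\,\mathrm{erf}(Z/(\sigma\sqrt2))$ is bounded by $\sigma\sqrt\pi$ and has mean
\[
\Lambda_\sigma(y)=\int_0^ye^{-t^2/(4\sigma^2)}\dd t .
\]
Let $\delta_2$ be this transform of $Z_*=\frac52\{Y(c_-)-Y(c_+)\}$. The variance of $Z_*$ is $\sigma_*^2<32/S$, so $|\delta_2|\le1/4$. Its mean is the average
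\[
\langle b\rangle_*=\frac52\int b(s)\min(s/S,S/s)^5\frac{\mathrm ds}s .
\]
Let $\delta_3$ be the same transform of $Z_{34M}$, whose variance is $\sigma^2=Cq^{-34M}$. For large $M$, $|\delta_3|\le1/4$. Put $\zeta=10(1-P)+M^{-2}$, define $\vartheta\in[1,1.1]$ by $(1-\zeta)P+\zeta\vartheta=1$, and set
\[
\psi=(1-\zeta)\delta_1+\tfrac12\zeta\vartheta(\delta_2+\delta_3).
\]
This function is odd, smooth and invariant as required, and $|\psi|\le1-0.7\zeta$.

\emph{Proof of (b).} Invariance gives $\sum\gamma_j=0$. Only $\delta_2$ involves $c_\pm$, so $\gamma_1>0>\gamma_2$. By Fubini's theorem, the derivative of $\E_b\psi$ at $0$ in the direction $b$ is $\int bw_\psi\dd s/s$. By \eqref{d1} it also equals
\[
(1-\zeta)\sum_j\chi_j\mu(B_{j-1})\langle b\rangle_j+\tfrac12\zeta\vartheta\{\langle b\rangle_*+\langle b\rangle_{34M}\}.
\]
Hence $w_\psi>0$ and $\int w_\psi\dd s/s=1$. For $s\in B_{j-1}$ we have $0\le\langle\log\rangle_j-\log s\le3\log q$. Since $\zeta M\to0$, it follows that
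\[
\limsup_{M\to\infty}\int w_\psi(s)\log s\frac{\mathrm ds}s\le\int\log s\dd\mu+3\log q<K' .
\]

\emph{Proof of (a) and (c).} By symmetry let $v\le0$. If $v\ge-1/2$, then \eqref{d1} gives $\E_b|\psi-v|\le1-\zeta+\zeta(0.275+0.5)<1$. Otherwise write $v=h-1$ with $0\le h<1/2$, and $b=h-D$ with $D\ge0$. Put $x=\langle D\rangle_*$. The variable $\frac12\vartheta(\delta_2+\delta_3)-v$ is positive, so by convexity
\[
\E_b|\psi-v|\le1+\zeta\big[\tfrac12\vartheta\{\Lambda_{\sigma_*}(h-x)+\Lambda_\sigma(h)\}-h\big].
\]
If $h=0$ and $b$ is not a.e.\ zero, then $x>0$ and the square bracket is negative. If $h>0$, and $x\ge h/2$ or $h\ge4\sigma$, then the sum in braces is at most $3h/2$, and the square bracket is again negative.

There remains the case $0<h<4\sigma$ and $x<h/2$. For $|j|<2M$, comparing the densities of the two averages gives $\langle D\rangle_j\le Cq^{10M}x$, hence $|\langle b\rangle_j|\le Cq^{10M}h$. By \eqref{d1}, $\E_b\delta_1\le Ph+Cq^{33M}h^3$. Also $\E_b\delta_2\le h$ and $\E_b\delta_3\le\Lambda_\sigma(h)\le h-ch^3/\sigma^2$. Since $\zeta\ge M^{-2}$, for large $M$ we obtain
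\[
\E_b\psi\le h-(c\zeta q^{34M}-Cq^{33M})h^3\le h-h^3 .
\]
For large $M$ we also have $4\sigma<0.7\zeta$, so $\psi>v$. Then $\E_b|\psi-v|=1-h+\E_b\psi<1$, which proves (a). Taking $D=0$ gives $\Psi(h)\le h-h^3$ for small $h>0$. As $\Psi$ is smooth and odd, and $\Psi'(0)=1$ by (b), this proves (c).
\end{proof}

\end{document}
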